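\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pd}{p_{\mathsf{data}}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\Fr}[1]{\|#1\|_{\mathrm F}}
\allowdisplaybreaks

\title{Low-dimensional adaptation of DDIM and DDPM:\\ Convergence in relative error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
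Liang, Huang and Chen proved that DDIM and DDPM, run for $T$ steps with exact scores, have total variation error $O(k\log^3T/T)$ on targets of intrinsic dimension $k$. We show that the same quantity bounds the \emph{relative} error. For the same samplers and the same schedule, the probability of every event is reproduced up to a factor $\exp(\pm O(k\log^3T/T))$ and an additive error smaller than any prescribed power of $1/T$. More generally, $\widetilde O(\eps^{-1}(k+\log\frac1\delta)\log\frac1\delta)$ iterations give relative error $\eps$ and additive error $\delta$, whereas the total variation bound asks for $k/\delta$ iterations. It follows that the Kullback--Leibler divergence is $\widetilde O(k^2/T^2)$ in both directions, for the deterministic sampler as well as the stochastic one. For DDIM, we also bound the probability of every event from below with no additive error, even when $T\ll k$, and we show that the relative error $k/T$ is optimal up to logarithmic factors. Neither smoothness nor log-concavity is assumed.
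\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Diffusion models produce samples in far fewer steps than the ambient dimension of the data. One explanation is that the standard samplers adapt to low-dimensional structure. This paper asks how strong a guarantee they retain when the number of steps is proportional to the intrinsic dimension.

\subsection{Score-based sampling: DDIM and DDPM}

Let $\pd$ be a distribution on $\R^d$. The forward process is
\[
X_0\sim\pd,\qquad X_t=\sqrt{\alpha_t}\,X_{t-1}+\sqrt{1-\alpha_t}\,W_t,\qquad t=1,\dots,T,
\]
with independent standard Gaussian vectors $W_t$. Write $\oa_t=\prod_{j\le t}\alpha_j$ and $s_t^\star=\nabla\log p_{X_t}$. Given estimates $s_t$ of these scores, both samplers draw $Y_T\sim\N(0,I_d)$ and iterate
\begin{equation}\label{eq:update}
Y_{t-1}=\frac1{\sqrt{\alpha_t}}\big(Y_t+\eta_ts_t(Y_t)+\sigma_tZ_t\big),\qquad t=T,\dots,2,
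\end{equation}
with fresh standard Gaussian vectors $Z_t$. The coefficients are
\begin{align}
\text{DDIM \cite{song}:}\quad&\eta_t=\frac{1-\alpha_t}{1+\sqrt{\frac{\alpha_t-\oa_t}{1-\oa_t}}},&&\sigma_t=0;\label{eq:ddim}\\
\text{DDPM \cite{ho}:}\quad&\eta_t=1-\alpha_t,&&\sigma_t^2=\frac{(1-\alpha_t)(\alpha_t-\oa_t)}{1-\oa_t}.\label{eq:ddpm}
\end{align}

\subsection{Beyond additive error?}

The main theorem of Liang, Huang and Chen \cite[Theorem 1]{lhc} states that, with exact scores, both samplers satisfy
\begin{equation}\label{eq:source}
\TV(p_{X_1},p_{Y_1})\lesssim\frac{k\log^3T}{T},
\end{equation}
where $k$ is an intrinsic dimension defined through covering numbers. This is an additive guarantee. It allows the sampler to omit entirely any part of the data whose mass is below $k/T$. It also allows a fraction $k/T$ of the outputs to lie far from the data. Excluding either failure down to probability $\delta$ through \eqref{eq:source} takes about $k/\delta$ steps.

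The obstacle to a stronger statement is a missing tail bound. Along a trajectory, the error involves the sum of the squared Frobenius norms of the posterior covariances. A single term can be of order $k^2$, and the rate $k/T$ comes from a bound on the \emph{expectation} of the sum. A relative error of order $k/T$ requires the sum to be small on all but a tiny fraction of the trajectories. For DDIM, the trajectory is a deterministic function of the seed, so there is no injected noise from which to obtain concentration.

\subsection{This paper}

\paragraph{Contributions.} All results concern the unmodified samplers \eqref{eq:update}--\eqref{eq:ddpm} on the fixed schedule of \cite{lhc}.
\begin{itemize}
\item The error in \eqref{eq:source} is multiplicative, up to an additive term $\delta$ that enters the iteration complexity only logarithmically (Theorem~\ref{thm:main}). For DDPM this extends to noisy scores (Theorem~\ref{thm:noisy}).
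\item Both KL divergences are bounded by the square of the right side of \eqref{eq:source} (Corollary~\ref{cor:kl}).
\item DDIM gives every event a definite share of its true probability, with no additive error and no condition relating $T$ to $k$ (Theorem~\ref{thm:cover}).
\item For DDIM, the relative error in Theorem~\ref{thm:main} is optimal up to a factor $\log^2T$, and its additive term cannot be removed (Theorem~\ref{thm:lower}).
\end{itemize}
Table~\ref{tab} compares these bounds with earlier ones for samplers of the same type. Our improvement lies in the strength of the guarantee. We do not improve the total variation rate itself, and samplers that use adaptive steps and rejection are known to need fewer score evaluations (Section~\ref{sec:related}).

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
paper & sampler & error measure & bound\\
\midrule
\cite{lwcc24} & DDIM-type & $\TV$ & $d/T$\\
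\cite{lhc,tangyan} & DDIM & $\TV$ & $k/T$\\
\cite{lhc,liyan} & DDPM & $\TV$ & $k/T$\\
\cite{hwc,pad} & DDPM & $\KL(p_{X_1}\|p_{Y_1})$ & $k/T$\\
\cite{jain,jzl} & DDPM-type & $\KL(p_{X_1}\|p_{Y_1})$ & $d^2/T^2$\\
\midrule
Theorem~\ref{thm:main} & DDIM, DDPM & relative error of all events, up to $T^{-100}$ & $k/T$\\
Corollary~\ref{cor:kl} & DDIM, DDPM & $\KL(p_{X_1}\|p_{Y_1})+\KL(p_{Y_1}\|p_{X_1})$ & $k^2/T^2$\\
\bottomrule
\end{tabular}
\caption{Guarantees under exact scores and without smoothness assumptions. Logarithmic factors and lower limits on $T$ are omitted.}\label{tab}
\end{table}

\paragraph{Notation.} The constants $c,C,C'$, and those hidden in $\lesssim$, depend only on the constants $c_0,c_1,c_R,C_{\mathsf{cover}}$ introduced below. We always take $T$ larger than such a constant. The notation $\widetilde O$ hides powers of $\log T$. We write $\varphi$ for the density of $\N(0,I_d)$ and use the same symbol for a law and its density.

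\section{Preliminaries}

\paragraph{Noise schedule.} We use the schedule of \cite{lwcc24,lhc}. With $\beta_t=1-\alpha_t$ and $h=4c_1\log T/T$, it is
\[
\beta_1=T^{-c_0},\qquad \beta_{t+1}=\tfrac h4\min\big\{\beta_1(1+\tfrac h4)^t,\,1\big\},
\]
where $c_0\ge2$ and $c_1\ge4c_0$. For $t\ge2$, summing a geometric series shows that $\min\{1,\sum_{j<t}\beta_j\}$ lies between $(1-h/4)\,4\beta_t/h$ and $4\beta_t/h$. The quantity $1-\oa_{t-1}$ lies between half of this minimum and the minimum itself. Also $\beta_{t+1}=h/4$ for $t\ge T/2$. Hence
\begin{equation}\label{eq:schedule}
\frac h4\le\frac{1-\alpha_t}{\alpha_t-\oa_t}\le h\quad(2\le t\le T),\qquad \oa_T\le T^{-c_1/4}.
\end{equation}

\paragraph{The samplers in normalized coordinates.} Index the steps by $n=T-t\in\{0,\dots,N\}$, where $N=T-1$, and put
\[
\lambda_n=\sqrt{\frac{\oa_t}{1-\oa_t}},\qquad y_n=\frac{Y_t}{\sqrt{1-\oa_t}}.
\]
Then $\lambda_N^2=T^{c_0}-1$, and $\lambda_{n+1}^2/\lambda_n^2-1\in[h/4,h]$ by \eqref{eq:schedule}. Let $p_\lambda$ be the law of $\lambda X_0+Z$, with $Z\sim\N(0,I_d)$ independent of $X_0$, and let $\mu_\lambda(y)=\E[X_0\mid\lambda X_0+Z=y]$. Write $p_n=p_{\lambda_n}$, and let $q_n$ be the law of $y_n$. Comparing $p_{X_t}$ with $p_{Y_t}$ is the same as comparing $p_n$ with $q_n$.

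With exact scores, Tweedie's formula $\nabla\log p_\lambda(y)=\lambda\mu_\lambda(y)-y$ turns \eqref{eq:update} into
\begin{equation}\label{eq:normalized}
y_n^+=\Phi_n(y_n):=y_n+\tau_n\lambda_n\mu_{\lambda_n}(y_n),\qquad y_{n+1}=\rho_ny_n^++\sqrt{1-\rho_n^2}\,G_n,
\end{equation}
where the $G_n$ are independent standard Gaussian vectors and
\[
\text{DDIM: }\ 1+\tau_n=\frac{\lambda_{n+1}}{\lambda_n},\ \ \rho_n=1;\qquad\quad
\text{DDPM: }\ 1+\tau_n=\frac{\lambda_{n+1}^2}{\lambda_n^2},\ \ \rho_n=\frac{\lambda_n}{\lambda_{n+1}}.
\]
In both cases $h/12\le\tau_n\le h$. The first half of \eqref{eq:normalized} is a DDIM step to the level $\lambda_n^+=(1+\tau_n)\lambda_n$. The second half maps $p_{\lambda_n^+}$ to $p_{n+1}$ exactly.

\paragraph{Relative error.} We use the notion of closeness that is standard in differential privacy \cite{dwork}.

\begin{definition}
Two laws $p,q$ are \emph{$(\eps,\delta)$-close} if, for every event $E$,
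\[
p(E)\le e^\eps q(E)+\delta\qquad\text{and}\qquad q(E)\le e^\eps p(E)+\delta.
\]
\end{definition}

Closeness is preserved when the same Markov kernel is applied to both laws. For $\eps_1,\eps_2\le1$, an $(\eps_1,\delta_1)$ relation and an $(\eps_2,\delta_2)$ relation compose to an $(\eps_1+\eps_2,\,e\delta_1+e\delta_2)$ relation. Closeness with $0<\eps\le1$ also controls the density ratio:
\begin{equation}\label{eq:ratio}
\text{the set }\{|\log(p/q)|>2\eps\}\text{ has mass at most }4\delta/\eps\text{ under each of $p$ and $q$.}
\end{equation}
Indeed, $E=\{p>e^{2\eps}q\}$ satisfies $q(E)\le p(E)\le e^{-\eps}p(E)+\delta$, and the other half is symmetric.

\section{Main results}

\subsection{Guarantees under exact scores}

\subsubsection{Assumptions}

\begin{assumption}[Polynomial size]\label{ass:size}
The support of $\pd$ lies in the ball of radius $R$ about the origin, and $R,d\le T^{c_R}$ for a constant $c_R\ge1$. The schedule constant satisfies $c_1\ge8c_R+12$.
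\end{assumption}

\begin{assumption}[Intrinsic dimension]\label{ass:dim}
The support of $\pd$ is covered by $N_{\mathsf{cover}}$ balls of radius $T^{-c_0/2}$, where $\log N_{\mathsf{cover}}\le C_{\mathsf{cover}}\,k\log T$ and $k\ge1$.
\end{assumption}

These are the assumptions of \cite{lhc}, with the covering condition used at one scale only and with a bound on $d$ made explicit. Some such bound is already needed for \eqref{eq:source}. If $\pd$ is a point mass at the origin, then DDIM is linear and its error equals $\TV(\N(0,I_d),\N(0,(1-\oa_T)I_d))$. In Theorems~\ref{thm:main}--\ref{thm:noisy}, $d$ enters only through this initial mismatch.

\subsubsection{Convergence in relative error}

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{ass:size} and~\ref{ass:dim} hold and that $s_t=s_t^\star$. There is a constant $C$ with the following property. If $\delta\in(0,1)$ and
\begin{equation}\label{eq:eps}
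\eps:=C\,\frac{\big(k\log T+\log\frac1\delta\big)\,\log\frac T\delta\,\log T}{T}\le1,
\end{equation}
then for both DDIM and DDPM, and for every $1\le t\le T$, the laws $p_{X_t}$ and $p_{Y_t}$ are $(\eps,\delta)$-close.
\end{thm}

The proof is given in Appendices~\ref{app:main}--\ref{app:ddpm}. We record three consequences.
\begin{itemize}
\item \emph{The same rate, in a stronger sense.} For $\delta=T^{-m}$ with any fixed $m$, we have $\eps=O_m(k\log^3T/T)$. This recovers \eqref{eq:source}, including its logarithmic factors.
\item \emph{Rare events.} After $\widetilde O((k+\log\frac1\delta)\log\frac1\delta)$ steps, every event of true probability at least $2\delta$ is reproduced within a constant factor. Every event of true probability at most $2\delta$ is produced with probability $O(\delta)$.
\item \emph{Pointwise densities.} By \eqref{eq:ratio}, $p_{Y_1}/p_{X_1}=1+O(\eps)$ outside a set that has mass $O(\delta/\eps)$ under both laws.
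\end{itemize}

\begin{corollary}\label{cor:kl}
In the setting of Theorem~\ref{thm:main}, if $T\ge Ck\log^3T$, then both samplers satisfy
\[
\KL(p_{X_1}\|p_{Y_1})+\KL(p_{Y_1}\|p_{X_1})\lesssim\frac{k^2\log^6T}{T^2}.
\]
For DDIM, the same bound holds for $\chi^2(p_{X_1}\|p_{Y_1})$.
\end{corollary}

The proof is in Appendix~\ref{app:kl}. For DDIM, one side of the comparison holds with no additive error and for every $k$, including $k\gg T$.

\begin{thm}\label{thm:cover}
Suppose that Assumptions~\ref{ass:size} and~\ref{ass:dim} hold and that $s_t=s_t^\star$. For every event $E$, DDIM satisfies
\[
p_{Y_1}(E)\ \ge\ \exp\Big(-\frac{Ck\log^3T}{T}\Big)\;p_{X_1}(E)^{\,1+C\log^2T/T}.
\]
\end{thm}

The proof is in Appendix~\ref{app:cover}.

\paragraph{Proof ideas.} Along a trajectory, the log-likelihood ratio is exactly $\sum_n(B_n-A_n)$. Here $B_n$ is the KL divergence between the posteriors before and after the map $\Phi_n$, and $A_n$ is essentially $\tau_n^2/2$ times the squared Frobenius norm of the posterior covariance. The terms $B_n/\tau_n$ nearly telescope (Lemma~\ref{lem:step}).

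To bound $\sum A_n$ for DDIM, we run a second DDIM backward from the same endpoint, with much longer steps, of size about $1/k$. Its output density integrates to one, so by Markov's inequality its own sum of $A$-terms has an exponential tail. A convexity argument shows that the two trajectories have nearly the same posteriors, and this transfers the tail bound to the actual sampler. For DDPM we use two supermartingales, one in each direction of time.

\subsection{DDPM under noisy score estimates}

The conclusion of Theorem~\ref{thm:main} concerns events of probability $\delta$, so we ask for score accuracy at the same confidence level.

\begin{thm}\label{thm:noisy}
Suppose that Assumptions~\ref{ass:size} and~\ref{ass:dim} hold and that, for every $t$,
\[
\mathbb P\Big(\sqrt{1-\oa_t}\,\|s_t(X_t)-s_t^\star(X_t)\|>\eps_{\mathsf{sc}}\Big)\le\frac\delta T.
\]
Let $\eps$ be as in \eqref{eq:eps}, and put $\eps'=C'(\eps+\eps_{\mathsf{sc}}\log\frac T\delta)$ for a large constant $C'$. If $\eps'\le1$, then the output law $p_{Y_1}$ of DDPM is $(\eps',C'\delta)$-close to $p_{X_1}$.
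\end{thm}

The proof is in Appendix~\ref{app:noisy}.

\subsection{Can the bounds be improved?}

\begin{thm}\label{thm:lower}
Consider DDIM with exact scores.
\begin{enumerate}
\item[(a)] Let $k\ge C$ be an integer and let $T\ge Ck\log T$. There is a uniform distribution on $\lceil e^k\rceil$ unit vectors of $\R^{20k}$ such that, for some $t$, the laws $p_{X_t}$ and $p_{Y_t}$ are not $(ck\log T/T,\,T^{-3})$-close.
\item[(b)] If $\pd$ is uniform on $\{-1,1\}\subset\R$, then some event $E$ has $p_{Y_1}(E)\ge e^{-CT\log T}$ and $p_{X_1}(E)\le e^{-T^2/4}$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:lower}. Part (a) shows that Theorem~\ref{thm:main} with $\delta=T^{-3}$ is tight for DDIM up to a factor $\log^2T$. Part (b) shows that we cannot take $\delta=0$, and that the two laws cannot be exchanged in Theorem~\ref{thm:cover} or in the $\chi^2$ bound.

\section{Related work}\label{sec:related}

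\paragraph{Convergence of DDIM and DDPM.} Li et al.\ \cite{lwcc23,lwcc24} analyze a DDIM-type sampler by following the density ratio along its trajectory, as we do. The first of these papers controls the ratio on a typical set with leading order $d^2/T$. The second reaches $d/T$ in total variation by averaging the squared posterior covariances. That averaging step comes from stochastic localization \cite{eldan} and was brought to diffusion models in \cite{benton}. For stochastic samplers, Jain and Zhang \cite{jain} and Jiao, Zhou and Li \cite{jzl} obtain KL bounds of order $1/T^2$ in terms of the ambient dimension. The splitting \eqref{eq:normalized} into a deterministic step and forward noise appears in \cite{karras,jain}. Liu et al.\ \cite{renyi} study DDPM in R\'enyi divergence.

\paragraph{Low-dimensional structure.} Adaptation of DDPM was first shown in \cite{liyan0}, and linear dependence on $k$ in KL was obtained in \cite{hwc,pad}. The total variation rate $k/T$ is due to \cite{lhc,liyan,tangyan}. Later work allows more flexible coefficients \cite{cjl} and replaces $k$ by finer measures of complexity \cite{ab,wainwright}. To our knowledge, none of this work gives a relative-error bound of order $k/T$, or a KL bound of order $k^2/T^2$ for DDIM.

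\paragraph{Other samplers.} If the algorithm may be changed, a small additive error is cheaper. Rejection sampling reaches total variation error $\delta$ with $k$ score evaluations, up to polylogarithmic factors in $1/\delta$ and the other parameters \cite{ccdr}. Adding adaptive steps and high-order prediction lowers $k$ to $\sqrt k$ \cite{settle}; see also \cite{wz}. The square root is optimal for approximate scores \cite{xp}. Theorem~\ref{thm:main} is about what the two standard first-order samplers achieve with no correction: they too have logarithmic dependence on $1/\delta$, once a small relative error is allowed.

\section{Discussion}

We have shown that the $k/T$ error of DDIM and DDPM is a relative error outside a set of very small probability. Three questions remain. First, our two tail arguments treat the endpoints of the family of samplers in \cite{song}, and we have no bound that is uniform over the intermediate noise levels. Second, our DDIM results assume exact scores. Third, Theorem~\ref{thm:lower}(a) exhibits a discrepancy only on a set of polynomially small probability, so it does not decide whether Corollary~\ref{cor:kl} is tight for DDIM when $T\gg k$.

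\appendix

\section{Technical lemmas}

To each state $(\lambda,y)$ we attach its information density and its posterior,
\[
\imath(x)=\log\frac{\varphi(y-\lambda x)}{p_\lambda(y)},\qquad\pi(\rd x)=e^{\imath(x)}\pd(\rd x),
\]
together with the quantities
\begin{gather*}
\mu=\E_\pi x,\qquad u(x)=\lambda(x-\mu),\qquad\Sigma=\E_\pi uu^\top,\qquad D=\E_\pi\imath=\KL(\pi\|\pd),\\
\Psi=D-\tfrac12\tr\Sigma,\qquad W=|\imath|+\|u\|^2,\qquad\kappa=32\log\E_\pi e^{W/32}.
\end{gather*}
By Jensen's inequality, $D+\tr\Sigma\le\E_\pi W\le\kappa$, and $\log\E_\pi e^{aW}\le a\kappa$ for $0\le a\le1/32$. A subscript $n$ refers to the state $(\lambda_n,y_n)$, and an added superscript $+$ refers to $(\lambda_n^+,y_n^+)$. Set
\[
H=4+\log N_{\mathsf{cover}}\lesssim k\log T.
\]

\begin{lemma}\label{lem:kappa}
If $\lambda\le\lambda_N$ and $y\sim p_\lambda$, then $\E e^{\kappa/32}\le e^H$.
\end{lemma}

\begin{proof}
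Given $y$, draw $x,x'$ independently from $\pi$. Clearly $\E e^{-\imath(x)}=1$. To bound $\E e^{\imath(x)}$ we use the cell argument from the score estimation analysis of \cite{lhc}. Partition the support into at most $N_{\mathsf{cover}}$ cells of diameter at most $2/\lambda$, and let $\nu_j$ be $\pd$ conditioned on cell $j$. For $x$ in cell $j$, keep only that cell's contribution to $p_\lambda(y)$ and use convexity of $z\mapsto1/z$. This gives
\[
\E e^{\imath(x)}\le\sum_j\iiint\frac{\varphi(y-\lambda x)^2}{\varphi(y-\lambda x')}\,\rd y\,\nu_j(\rd x)\nu_j(\rd x')=\sum_j\iint e^{\lambda^2\|x-x'\|^2}\nu_j(\rd x)\nu_j(\rd x')\le e^H.
\]
Next, $\int\sqrt{\varphi(y-\lambda x)\varphi(y-\lambda x')}\,\rd y=e^{-\lambda^2\|x-x'\|^2/8}$, and therefore
\[
\E\exp\Big(\frac{\lambda^2\|x-x'\|^2}8-\frac{\imath(x)+\imath(x')}2\Big)=1.
\]
By Jensen's inequality and Cauchy--Schwarz,
\[
\E e^{\|u\|^2/16}\le\E e^{\lambda^2\|x-x'\|^2/16}\le\big(\E e^{(\imath(x)+\imath(x'))/2}\big)^{1/2}\le e^{H/2}.
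\]
Hence $\E e^{\kappa/32}=\E e^{W/32}\le(\E e^{|\imath|})^{1/32}(\E e^{\|u\|^2/16})^{1/2}\le(2e^H)^{1/32}e^{H/4}\le e^H$.
\end{proof}

The next lemma describes one DDIM step from an arbitrary state.

\begin{lemma}\label{lem:step}
Let $0<\tau\le1/128$, $\lambda^+=(1+\tau)\lambda$ and $y^+=\Phi(y)=y+\tau\lambda\mu_\lambda(y)$. Define
\[
A=\tau\tr\Sigma-\log\det(I+\tau\Sigma)+\tfrac{\tau^2}2\tr\Sigma,\qquad B=B(\tau)=\KL(\pi\|\pi^+).
\]
\begin{enumerate}
\item[(a)] $\Phi$ is a diffeomorphism of $\R^d$, and $r(y):=p_{\lambda^+}(y^+)\det\nabla\Phi(y)/p_\lambda(y)$ equals $e^{B-A}$.
\item[(b)] $0\le A\le\frac{\tau^2}2(\Fr\Sigma^2+\tr\Sigma)$. If $\tau\kappa\le1$, then $A\ge\frac{\tau^2}4\Fr\Sigma^2$.
\item[(c)] $B\le2\tau\kappa$, $|\Psi|\le\kappa$ and $|\Psi^+|\le4\kappa$.
\item[(d)] $B/\tau\le\Psi^+-\Psi+3\tau\kappa$.
\item[(e)] $B(\sigma)\le B(\tau)+\tau^2\kappa$ for $0\le\sigma\le\tau$.
\end{enumerate}
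\end{lemma}

\begin{proof}
(a) We have $\nabla\Phi=I+\tau\Sigma\succeq I$. Thus $\Phi$ is the gradient of a smooth strongly convex function, and so it is a diffeomorphism. Put $z=y-\lambda\mu$. Then $y-\lambda x=z-u$ and $y^+-\lambda^+x=z-(1+\tau)u$, so
\[
\chi(x):=\log\frac{\varphi(y^+-\lambda^+x)}{\varphi(y-\lambda x)}=\tau\langle z,u\rangle-\big(\tau+\tfrac{\tau^2}2\big)\|u\|^2.
\]
Now $p_{\lambda^+}(y^+)/p_\lambda(y)=\E_\pi e^\chi$, $B=\log\E_\pi e^\chi-\E_\pi\chi$ and $\E_\pi\chi=-(\tau+\tau^2/2)\tr\Sigma$. These prove (a). Since $\imath=\langle z,u\rangle-\|u\|^2/2+\text{const}$, we also obtain
\begin{equation}\label{eq:psi}
\imath^+=\imath+\psi-\log\E_\pi e^\psi,\qquad\psi=\psi_\tau:=\tau\imath-\tfrac{\tau(1+\tau)}2\|u\|^2,\qquad|\psi|\le\tau W.
\end{equation}

(b) For $a\ge0$ we have $0\le a-\log(1+a)\le a^2/2$, and $a-\log(1+a)\ge a^2/4$ if $a\le1$. Apply these to the eigenvalues of $\tau\Sigma$.

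(c) By \eqref{eq:psi}, $|\E_\pi\psi|$ and $|\log\E_\pi e^\psi|$ are at most $\tau\kappa$, so $B\le2\tau\kappa$. Moreover,
\[
\E_{\pi^+}W\le64\log\E_{\pi^+}e^{W/64}\le64\big(\kappa/32+\tau\kappa\big)\le3\kappa.
\]
Hence $B':=\KL(\pi^+\|\pi)\le4\tau\kappa$ and $D^+=\E_{\pi^+}\imath+B'\le4\kappa$. Also $\tr\Sigma^+\le(1+\tau)^2\E_{\pi^+}\|u\|^2\le4\kappa$. The bounds on $\Psi$ and $\Psi^+$ follow.

(d) Apply $\E_{\pi^+}-\E_\pi$ to the first identity in \eqref{eq:psi}. Since $\E_\pi\imath^+=D-B$ and $\E_{\pi^+}\imath=D^+-B'$, we get
\[
B+(1+\tau)B'=\tau(D^+-D)+\tfrac{\tau(1+\tau)}2\big(\tr\Sigma-\E_{\pi^+}\|u\|^2\big).
\]
Drop $B'\ge0$ and use $\E_{\pi^+}\|u\|^2\ge(1+\tau)^{-2}\tr\Sigma^+$. This gives $B/\tau\le\Psi^+-\Psi+\frac\tau2(\tr\Sigma+\tr\Sigma^+)$, which implies (d).

(e) With $a=\sigma/\tau$ we have $\psi_\sigma=a\psi_\tau+(1-a)\cdot a\tau^2\|u\|^2/2$. H\"older's inequality gives $\log\E_\pi e^{\psi_\sigma}\le a\log\E_\pi e^{\psi_\tau}+\tau^2\kappa$, while $\E_\pi\psi_\sigma\ge a\E_\pi\psi_\tau$. Subtract the two.
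\end{proof}

\begin{lemma}\label{lem:init}
Let $\tilde q_n$ be the law of $y_n$ when the sampler starts from $y_0\sim p_0$. For every $\delta\in(0,1)$, the laws $q_n$ and $\tilde q_n$ are $\big((C+\log\frac1\delta)/T,\,\delta\big)$-close. Moreover, $q_n(E)\ge e^{-C/T}\tilde q_n(E)^{1+1/T}$ for every event $E$.
\end{lemma}

\begin{proof}
Let $\|x\|\le R$, and let $f,g$ be $\N(\sqrt{\oa_T}x,(1-\oa_T)I_d)$ and $\N(0,I_d)$ in either order. A Gaussian integral gives $\log\int f^{T+1}g^{-T}\lesssim T^2\oa_T(R^2+d)$, which is at most a constant by \eqref{eq:schedule} and Assumption~\ref{ass:size}. The function $(f,g)\mapsto f^{T+1}g^{-T}$ is jointly convex and homogeneous. The bound therefore survives averaging over $x\sim\pd$ and applying the sampler. So $\int f^{T+1}g^{-T}\le e^C$ when $f,g$ are $q_n,\tilde q_n$ in either order. The two claims follow from Markov's and H\"older's inequalities.
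\end{proof}

\section{Main steps for proving Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Preparation.} Set
\[
L=C_L\log(T/\delta),\qquad K=C_K(H+L),\qquad U=2\cdot10^4\,KL.
\]
Choose the constant $C_L$ so that $Th\le L$ and $40T^2e^{-L}\le\delta/10$. Then choose $C_K\ge128$ so that
\begin{equation}\label{eq:K}
3KL\,e^{11L+H-K/64}\le e^{-L},\qquad32e^{-K/32}\le1/T,\qquad z^2\le e^{z/128}\ \text{ for }z\ge2K.
\end{equation}
If $C$ in \eqref{eq:eps} is large enough, then $100hU\le\eps/2\le1/2$. In particular $hK\le1/16$ and $h\le1/128$.

Call a state \emph{good} if $\kappa\le K$, and call step $n$ good if $(\lambda_n,y_n)$ is. Since $z_+\le32e^{z/32}$, a good state satisfies
\begin{equation}\label{eq:tail}
\E_\pi(\|u\|^2-2K)_+\le32e^{-K/32}\le1/T.
\end{equation}

\paragraph{Step 1: two laws on paths.} Let $r_n=e^{B_n-A_n}$ be the ratio of Lemma~\ref{lem:step} at step $n$. For $0\le a\le b<N$, let $Q_{a,b}$ be the law of $(y_a,\dots,y_{b+1})$ when the sampler starts from $y_a\sim p_a$. Define
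\[
\rd P_{a,b}=r_a\cdots r_b\,\rd Q_{a,b}.
\]
The map $\Phi_n$ sends $r_np_n$ to $p_{\lambda_n^+}$, and the noise in \eqref{eq:normalized} sends $p_{\lambda_n^+}$ to $p_{n+1}$. By induction, $P_{a,b}$ is a probability law with the following backward description. Draw $y_{b+1}\sim p_{b+1}$. For $n=b,\dots,a$, draw $y_n^+$ from the conditional law of a sample of $p_{\lambda_n^+}$ given that its noisy version equals $y_{n+1}$, and set $y_n=\Phi_n^{-1}(y_n^+)$. For DDIM, simply $y_n^+=y_{n+1}$.

Let $a'\le a\le b\le b'$, and let $E$ be an event determined by $y_a,\dots,y_b$. Then
\begin{equation}\label{eq:transfer}
\begin{aligned}
Q_{a',b'}\big(E,\ r_{a'}\cdots r_{a-1}\ge e^{-z}\big)&\le e^zQ_{a,b}(E),\\
P_{a',b'}\big(E,\ r_{b+1}\cdots r_{b'}\le e^{z}\big)&\le e^zP_{a,b}(E).
\end{aligned}
\end{equation}
The first line holds because reweighting by $r_{a'}\cdots r_{a-1}$ makes $y_a\sim p_a$. The second holds because the marginal of $P_{a',b'}$ on $(y_a,\dots,y_{b'+1})$ is $P_{a,b'}$. Finally, Lemma~\ref{lem:kappa} and the bound $r_n\le e^{2\tau_n\kappa_n}\le e^{\kappa_n/64}$ give
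\begin{equation}\label{eq:bad}
Q_{n,n}(\kappa_n>K)\le e^{H-K/64},\qquad P_{n,n}(\kappa_n>K)\le e^{H-K/64}.
\end{equation}
This step applies to any grid of levels at most $\lambda_N$ whose relative steps are at most $1/128$.

\paragraph{Step 2: tail bounds on an interval.} For an interval of steps $[a,b]$, put
\[
\cA=\sum_{n=a}^b\tau_n\Fr{\Sigma_n}^2,\qquad\cB=\sum_{n=a}^b\frac{B_n}{\tau_n},
\]
and let $\mathcal G$ be the event that all its steps are good. The following proposition is proved in Appendix~\ref{app:ddim} for DDIM and in Appendix~\ref{app:ddpm} for DDPM.

\begin{proposition}\label{prop}
For both samplers and all $a\le b$:
\begin{enumerate}
\item[(i)] the event $\mathcal G\cap\{\cA>U\}$ has probability at most $2e^{-L}$ under at least one of $P_{a,b}$ and $Q_{a,b}$;
\item[(ii)] $P_{a,b}\big(\mathcal G\cap\{\cA\le U,\ \cB>100U\}\big)\le2e^{-L}$.
\end{enumerate}
\end{proposition}

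\paragraph{Step 3: minimal irregular intervals.} Call $[a,b]$ \emph{regular} for a path if $\mathcal G$ holds, $\cA\le U$ and $\cB\le100U$. Subintervals of a regular interval are regular. By Lemma~\ref{lem:step}(b), a regular interval satisfies $\sum A_n\le h(U+KL)/2$ and $\sum B_n\le100hU$. Hence
\begin{equation}\label{eq:regular}
|\log(r_a\cdots r_b)|\le100hU\le1/2.
\end{equation}
A single good step is regular, because $\tau_n\Fr{\Sigma_n}^2\le hK^2\le K$ and $B_n/\tau_n\le2K$.

Let $E_{a,b}$ be the event that $[a,b]$ is irregular while all its proper subintervals are regular. We claim that
\begin{equation}\label{eq:minimal}
\max\{P_{a,b}(E_{a,b}),\,Q_{a,b}(E_{a,b})\}\le4e^{1-L}.
\end{equation}
For $a=b$ this follows from \eqref{eq:bad}. For $a<b$, the event $E_{a,b}$ is contained in the union of the two events of Proposition~\ref{prop}. On $E_{a,b}$, both $[a,b-1]$ and $[b,b]$ are regular, so $\rd P_{a,b}/\rd Q_{a,b}\in[1/e,e]$. A bound under either law thus transfers to the other, which proves \eqref{eq:minimal}.

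\paragraph{Step 4: conclusion.} Fix $1\le n\le N$, and suppose that $[0,n-1]$ is irregular. Choose the smallest $b$ such that $[0,b]$ is irregular, and then the largest $a$ such that $[a,b]$ is irregular. Then $E_{a,b}$ holds and $[0,a-1]$ is regular or empty. Symmetrically, there is a pair $a\le b$ for which $E_{a,b}$ holds and $[b+1,n-1]$ is regular or empty. Use the first choice for $Q_{0,n-1}$ and the second for $P_{0,n-1}$. By \eqref{eq:transfer}, \eqref{eq:regular} and \eqref{eq:minimal}, the interval $[0,n-1]$ is irregular with probability at most $4e^2T^2e^{-L}\le\delta/10$ under each law.

The endpoint $y_n$ has law $p_n$ under $P_{0,n-1}$ and law $\tilde q_n$ under $Q_{0,n-1}$. By \eqref{eq:regular}, these laws are $(\eps/2,\delta/10)$-close; for $n=0$ they coincide. By Lemma~\ref{lem:init}, $\tilde q_n$ and $q_n$ are also $(\eps/2,\delta/10)$-close. Composing the two relations proves the theorem. \qed

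\section{Analysis for DDIM}\label{app:ddim}

\subsection{Proof of Proposition~\ref{prop} for DDIM}

For DDIM we have $\Psi_n^+=\Psi_{n+1}$. Summing Lemma~\ref{lem:step}(d) and using Lemma~\ref{lem:step}(c) shows that every path satisfies
\begin{equation}\label{eq:telescope}
\cB\le\kappa_a+4\kappa_b+3\sum_{n=a}^b\tau_n\kappa_n.
\end{equation}
On $\mathcal G$ this is at most $8KL$, so the event in (ii) is empty.

We prove (i) under $P_{a,b}$. Let $\ell=\log(\lambda_{b+1}/\lambda_a)\le L$. If $\ell\le1/K$, then $\cA\le2\ell K^2\le U$ on $\mathcal G$. So assume $\ell>1/K$.

\paragraph{Step 1: a coarse trajectory with the same endpoint.} Divide $[\lambda_a,\lambda_{b+1}]$ geometrically into $J=\lceil2K\ell\rceil$ steps, with levels $\lambda_j'=(1+\theta)^j\lambda_a$. Then
\[
\frac1{3K}\le\theta\le\frac1K,\qquad J\le3KL,\qquad J\theta\le2L.
\]
Let $y_0',\dots,y_J'$ be the DDIM trajectory on this grid that ends at $y_J'=y_{b+1}$. Primes refer to this trajectory. Under $P_{a,b}$ we have $y_{b+1}\sim p_{b+1}$, so its law is $P'=P'_{0,J-1}$.

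By \eqref{eq:telescope} for the coarse grid, any run of consecutive good coarse steps satisfies
\begin{equation}\label{eq:coarseB}
\sum_jB_j'\le\theta(5K+6KL)\le11L.
\end{equation}
Decompose according to the last coarse step that is not good, and apply \eqref{eq:transfer}, \eqref{eq:bad} and \eqref{eq:K}. The probability that such a step exists is at most $Je^{11L}e^{H-K/64}\le e^{-L}$.

Next, $\E_{P'}\exp\big(\sum_j(A_j'-B_j')\big)=1$, because $Q'_{0,J-1}$ is a probability law. So $\sum_j(A_j'-B_j')\le L$ except with probability $e^{-L}$. Thus, with probability at least $1-2e^{-L}$, all coarse steps are good and $\sum_jA_j'\le12L$. By Lemma~\ref{lem:step}(b), in that case
\begin{equation}\label{eq:coarseA}
\theta\sum_j\Fr{\Sigma_j'}^2\le48L/\theta\le144KL.
\end{equation}
It remains to show that this event and $\mathcal G$ together imply $\cA\le U$. The rest of the argument is deterministic.

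\paragraph{Step 2: the two trajectories have close posteriors.} Read backward, DDIM is an implicit Euler scheme for a convex potential. The comparison below adapts the a posteriori analysis of such schemes by Nochetto, Savar\'e and Verdi \cite{nsv}.

For $\lambda\in[\lambda_n,\lambda_{n+1})$, put $y(\lambda)=y_n+(\lambda-\lambda_n)\mu_n$. Let $\nu_\lambda=\pi_n$ be the posterior at the last grid point, and let $\pi_\lambda$ be the posterior at $(\lambda,y(\lambda))$. Define $y'(\lambda),\nu'_\lambda,\pi'_\lambda$ in the same way on the coarse grid. Integrals in $\lambda$ below are over $[\lambda_a,\lambda_{b+1}]$ with respect to $\rd\lambda/\lambda$. Lemma~\ref{lem:step}(e), \eqref{eq:telescope} and \eqref{eq:coarseB} give
\begin{equation}\label{eq:residual}
\begin{aligned}
\int\KL(\nu_\lambda\|\pi_\lambda)&\le\sum_n\tau_n(B_n+\tau_n^2K)\le9h^2KL\le9L/K,\\
\int\KL(\nu'_\lambda\|\pi'_\lambda)&\le\sum_j\theta(B_j'+\theta^2K)\le13L/K.
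\end{aligned}
\end{equation}
Let $\Delta(\lambda)=y(\lambda)-y'(\lambda)$. Then $\log(\rd\pi_\lambda/\rd\pi'_\lambda)(x)=\lambda\langle\Delta,x\rangle+\text{const}$. Away from the grid points,
\begin{align*}
\frac\lambda2\frac{\rd}{\rd\lambda}\|\Delta\|^2&=\lambda\big\langle\Delta,\ \E_{\nu_\lambda}x-\E_{\nu'_\lambda}x\big\rangle=\big(\E_{\nu_\lambda}-\E_{\nu'_\lambda}\big)\log\frac{\rd\pi_\lambda}{\rd\pi'_\lambda}\\
&=\KL(\nu_\lambda\|\pi'_\lambda)+\KL(\nu'_\lambda\|\pi_\lambda)-\KL(\nu_\lambda\|\pi_\lambda)-\KL(\nu'_\lambda\|\pi'_\lambda).
\end{align*}
Since $\Delta(\lambda_{b+1})=0$, the left side has a nonpositive integral. So \eqref{eq:residual} gives $\int\KL(\nu_\lambda\|\pi'_\lambda)\le22L/K$. The triangle inequality through $\pi'_\lambda$ and Pinsker's inequality yield
\begin{equation}\label{eq:tv}
\int\TV(\nu_\lambda,\nu'_\lambda)^2\le\int\big[\KL(\nu_\lambda\|\pi'_\lambda)+\KL(\nu'_\lambda\|\pi'_\lambda)\big]\le35L/K.
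\end{equation}

\paragraph{Step 3: comparing the covariances.} Fix $\lambda$, and write $\nu=\nu_\lambda=\pi_n$ and $\nu'=\nu'_\lambda=\pi'_j$. Let $\zeta=(\nu\otimes\nu-\nu'\otimes\nu')_+$. This measure is dominated by $\nu\otimes\nu$ and has mass at most $2\TV(\nu,\nu')$. Writing a covariance as half the second moment of the difference of two independent samples, we get
\[
\Sigma_n\preceq(\lambda_n/\lambda_j')^2\,\Sigma_j'+\Gamma,\qquad\Gamma=\frac{\lambda_n^2}2\iint(x-\tilde x)(x-\tilde x)^\top\zeta(\rd x,\rd\tilde x).
\]
We have $\frac12\lambda_n^2\|x-\tilde x\|^2\le4K+(\|u_n(x)\|^2-2K)_++(\|u_n(\tilde x)\|^2-2K)_+$. Hence \eqref{eq:tail} gives $\Fr\Gamma\le\tr\Gamma\le8K\,\TV(\nu,\nu')+1$. The Frobenius norm is monotone on positive semidefinite matrices, and $(\lambda_n/\lambda_j')^2\le(1+\theta)^2\le2$. Therefore
\[
\Fr{\Sigma_n}\le2\Fr{\Sigma_j'}+8K\,\TV(\nu_\lambda,\nu'_\lambda)+1.
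\]
Square this, integrate, and use $\tau_n\le2\log(1+\tau_n)$. By \eqref{eq:coarseA} and \eqref{eq:tv},
\[
\cA\le6\,\big(4\cdot144KL+64\cdot35KL+L\big)\le U.
\]
This proves (i). \qed

\subsection{Proof of Theorem~\ref{thm:cover}}\label{app:cover}

Write $P=P_{0,N-1}$, $Q=Q_{0,N-1}$ and $\Pi_n=r_n\cdots r_{N-1}$. Let $S=5+3Th\lesssim\log T$ and $m=1/(64hS)$. Then $m\gtrsim T/\log^2T$, so $m\ge1$ for large $T$. By \eqref{eq:telescope}, which holds for every path,
\[
\log\Pi_n\le\sum_{j\ge n}B_j\le h\sum_jw_j\kappa_j
\]
for deterministic weights $w_j\ge0$ whose sum is at most $S$. Put $M=\max_j\E_Pe^{\kappa_j/64}\ge1$. This is finite, because bounded support makes $\kappa_j$ at most an affine function of $\|y_N\|$. H\"older's inequality gives
\[
\E_P\Pi_n^m\le M\qquad\text{and hence}\qquad\E_P\Pi_n\le M.
\]
Reweighting $P$ by $\Pi_n^{-1}$ makes $y_n\sim p_n$. By Cauchy--Schwarz and Lemma~\ref{lem:kappa},
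\[
\E_Pe^{\kappa_n/64}\le\big(\E_P[\Pi_n^{-1}e^{\kappa_n/32}]\big)^{1/2}(\E_P\Pi_n)^{1/2}\le e^{H/2}M^{1/2}.
\]
Taking the maximum over $n$ yields $M\le e^H$. So $\E_Q\Pi_0^{m+1}=\E_P\Pi_0^m\le e^H$. By H\"older's inequality, $\tilde q_N(E)\ge e^{-H/m}p_N(E)^{1+1/m}$. Combine this with the last claim of Lemma~\ref{lem:init}. \qed

\section{Analysis for DDPM}\label{app:ddpm}

\subsection{One noisy step}

Fix a state $(\lambda,y)$ and $\tau\in[h/4,h]$. For $g\in\R^d$, consider the state
\[
\lambda'=\lambda\sqrt{1+\tau},\qquad y'=\frac{y+\tau\lambda\mu+\sqrt\tau\,g}{\sqrt{1+\tau}}.
\]
Primes now refer to this state. We use two laws for $g$. Under $\E$, $g$ is standard Gaussian, which is a DDPM step. Under $\E^\star$, $g=\sqrt\tau\,u(x)+G$ with independent $x\sim\pi$ and $G\sim\N(0,I_d)$. By Gaussian conditioning, $y'$ then has the exact conditional law of a sample of $p_{\lambda'}$ given that its noisy version at level $\lambda$ equals $y$. Define
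\[
V=\sqrt{K+\tr\Sigma},\qquad F=(8K+\Psi)_+.
\]

\begin{lemma}\label{lem:noisy}
If $(\lambda,y)$ is good, then
\[
\E V'\le V\exp\Big(\tau-\frac{\tau\Fr\Sigma^2}{16K}\Big),\qquad\E^\star F'\le F+\tau\big(4\Fr\Sigma^2+3\big).
\]
\end{lemma}

\begin{proof}
Let $\Lambda(g)=\E_\pi e^{\sqrt\tau\langle g,u\rangle-\tau\|u\|^2/2}$. Then $\E^\star[\,\cdot\,]=\E[\Lambda\,\cdot\,]$ and $\rd\pi'/\rd\pi=e^{\sqrt\tau\langle g,u\rangle-\tau\|u\|^2/2}/\Lambda$. In particular $\E^\star\pi'=\pi$. By Jensen's inequality, $\Lambda\ge e^{-\tau\tr\Sigma/2}\ge1/2$. Put $v=\E^\star\|\E_{\pi'}u\|^2$. The law of total variance gives
\begin{equation}\label{eq:totalvar}
\E^\star\tr\Sigma'=(1+\tau)(\tr\Sigma-v).
\end{equation}
The posterior mean is at least as accurate as the best linear estimator of $u$ from $g$. Hence
\begin{equation}\label{eq:vlower}
v\ge\tau\tr\big[\Sigma^2(I+\tau\Sigma)^{-1}\big]\ge\tfrac\tau2\Fr\Sigma^2.
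\end{equation}

For upper bounds, let $\omega=\langle u(x),u(\tilde x)\rangle$ with independent $x,\tilde x\sim\pi$, and write $\E_2$ for expectation over this pair. Then $\E_2\omega=0$, $\E_2\omega^2=\Fr\Sigma^2$ and $\E_2e^{|\omega|/16}\le e^{K/16}$. When $|\omega|>2K$, \eqref{eq:K} gives $\omega^2e^{\tau|\omega|}\le e^{|\omega|/64}\le e^{|\omega|/16-3K/32}$. Since $e^{2\tau K}\le2$, it follows that
\[
\E_2\big[\omega^2e^{\tau|\omega|}\big]\le2\Fr\Sigma^2+1.
\]
Using $\Lambda\ge1/2$ and then integrating over $g$, we find
\begin{align}
v&\le2\E_2[\omega e^{\tau\omega}]=2\E_2[\omega(e^{\tau\omega}-1)]\le\tau\big(4\Fr\Sigma^2+2\big),\label{eq:vupper}\\
\E\Lambda^{-1}-1&=\E\frac{(\Lambda-1)^2}\Lambda\le2\E_2[e^{\tau\omega}-1-\tau\omega]\le\tau^2\big(2\Fr\Sigma^2+1\big).\label{eq:inverse}
\end{align}

By \eqref{eq:totalvar}, \eqref{eq:vlower} and $V^2\le2K$, we have $\E^\star V'^2\le V^2\exp(\tau-\tau\Fr\Sigma^2/(4K))$. Cauchy--Schwarz gives $\E V'\le(\E^\star V'^2)^{1/2}(\E\Lambda^{-1})^{1/2}$. The first claim now follows from \eqref{eq:inverse} and $\tau K\le1/16$.

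The difference $\E^\star D'-D=\E^\star\KL(\pi'\|\pi)$ is the mutual information between $x$ and $g$. It is at most $\E_\pi\KL(\N(\sqrt\tau u,I_d)\|\N(0,I_d))=\frac\tau2\tr\Sigma$. With \eqref{eq:totalvar}, this gives $\E^\star\Psi'\le\Psi+v$. Finally,
\[
F'-(8K+\Psi')\le\big(\tfrac12\tr\Sigma'-8K\big)_+\le\E_{\pi'}(\|u\|^2-2K)_+.
\]
By \eqref{eq:tail}, the right side has $\E^\star$-expectation at most $1/T\le\tau$. The second claim follows from \eqref{eq:vupper}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop} for DDPM}

\paragraph{Part (i): forward in time.} Work under $Q_{a,b}$. Apply the first bound of Lemma~\ref{lem:noisy} at the steps $b,b-1,\dots,a$ in turn, each time conditioning on the earlier states. This gives
\[
\E_{Q_{a,b}}\Big[\mathbf 1_{\mathcal G}\,V_{b+1}\exp\Big(\frac\cA{16K}-\sum_{n=a}^b\tau_n\Big)\Big]\le\E\big[\mathbf 1\{\kappa_a\le K\}V_a\big]\le\sqrt{2K}.
\]
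Since $V_{b+1}\ge\sqrt K$, Markov's inequality gives $Q_{a,b}(\mathcal G,\ \cA>U)\le\sqrt2\,e^{L-U/(16K)}\le2e^{-L}$.

\paragraph{Part (ii): backward in time.} Work under $P_{a,b}$, and put
\[
w_n=\frac{B_n}{12K\tau_n}-\frac{3\tau_n\Fr{\Sigma_n}^2}K-2\tau_n.
\]
At a good step, Lemma~\ref{lem:step}(c) gives $F_n\ge7K$ and $4K\le F_n^+\le12K$. So Lemma~\ref{lem:step}(d) implies
\begin{equation}\label{eq:Fdrop}
F_n\le F_n^+-\frac{B_n}{\tau_n}+3\tau_nK\le F_n^+\exp\Big(-\frac{B_n}{12K\tau_n}+\tau_n\Big).
\end{equation}
Let $a<n\le b$. Given $y_n,\dots,y_{b+1}$, the point $y_{n-1}^+$ is drawn from the $\E^\star$-law at the state $(\lambda_n,y_n)$, with $\tau=\tau_{n-1}\le4\tau_n$. If step $n$ is good, Lemma~\ref{lem:noisy} and \eqref{eq:Fdrop} give
\[
\E\big[F_{n-1}^+\mid y_n,\dots,y_{b+1}\big]\le F_n\exp\Big(\frac{3\tau_n\Fr{\Sigma_n}^2}K+\tau_n\Big)\le F_n^+e^{-w_n}.
\]
If step $a$ is good, \eqref{eq:Fdrop} also gives $7Ke^{w_a}\le F_a^+$. Applying the previous display for $n=a+1,\dots,b$ in turn, we obtain
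\[
7K\,\E_{P_{a,b}}\big[\mathbf 1_{\mathcal G}\,e^{w_a+\dots+w_b}\big]\le\E\big[\mathbf 1\{\kappa_b\le K\}F_b^+\big]\le12K.
\]
On the event in (ii), $\sum_nw_n\ge100U/(12K)-3U/K-2L\ge L$. Markov's inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:noisy}}\label{app:noisy}

Let $e_n=\sqrt{1-\oa_t}\,(s_t-s_t^\star)$, viewed as a function of $y_n$. Using estimated scores replaces $G_n$ in \eqref{eq:normalized} by $G_n+\sqrt{\tau_n}\,e_n$. Consider the auxiliary sampler that uses $\bar e_n=e_n\mathbf 1\{\|e_n\|\le\eps_{\mathsf{sc}}\}$ instead of $e_n$.

Compare the path laws of the auxiliary and exact-score samplers. Under either law, its log-likelihood ratio against the other has the form
\[
\sum_n\Big(\pm\sqrt{\tau_n}\,\langle\bar e_n,G_n\rangle+\frac{\tau_n}2\|\bar e_n\|^2\Big),
\]
where $G_n$ is the Gaussian noise of the sampler being run. The first terms form a martingale that is sub-Gaussian with variance proxy $\eps_{\mathsf{sc}}^2L$. The two path laws are therefore $(\sqrt2\,\eps_{\mathsf{sc}}L+\eps_{\mathsf{sc}}^2L/2,\ \delta)$-close.

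Apply Theorem~\ref{thm:main} at every level, with $\delta/T$ in place of $\delta$. This changes $\eps$ by a constant factor. It shows that the exact-score sampler meets a point with $\|e_n\|>\eps_{\mathsf{sc}}$ with probability at most $(e+1)\delta$. Hence the auxiliary sampler does so with probability $O(\delta)$. The auxiliary and actual samplers agree until this happens, so their outputs are $O(\delta)$ apart in total variation. Compose these two comparisons with Theorem~\ref{thm:main}. \qed

\section{Proof of Corollary~\ref{cor:kl}}\label{app:kl}

Write $p=p_N$ and $q=q_N$. We first note the crude bound
\begin{equation}\label{eq:crude}
|\log p(y)|+|\log q(y)|\le T^C(1+\|y\|^2).
\end{equation}
Both $p$ and the DDPM output are mixtures of isotropic Gaussians with a common variance in $[1/T,1]$, whose centers have second moment at most $T^C$. For such mixtures, \eqref{eq:crude} follows from the maximum of the Gaussian density and from Jensen's inequality. For DDIM, use $q(y_N)=q_0(y_0)/\prod_n\det(I+\tau_n\Sigma_n)$ together with $\|y_N-y_0\|\le\lambda_NR$ and $\tr\Sigma_n\le\lambda_N^2R^2$. The fourth moments of $p$ and $q$ are also at most $T^C$. So $\int(p+q)\log^2(p/q)\le T^{2m}$ for some constant $m$.

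Apply Theorem~\ref{thm:main} with $\delta=T^{-2m-5}$, so that $1/T\le\eps\lesssim k\log^3T/T$. By \eqref{eq:ratio}, the set $E=\{|\log(p/q)|>2\eps\}$ satisfies $p(E)+q(E)\le8T^{-2m-4}$. Split the integral at $E$ and use Cauchy--Schwarz on $E$:
\[
\KL(p\|q)+\KL(q\|p)=\int(p-q)\log\frac pq\le2\eps(e^{2\eps}-1)+\sqrt8\,T^{-2}\lesssim\eps^2.
\]

For DDIM, Theorem~\ref{thm:cover} gives $q(E')\ge e^{-1}p(E')^{4/3}$ for every event $E'$. Taking $E'=\{p/q>z\}$ yields $p(p/q>z)\le(e/z)^3$, so $\E_p(p/q)^2\lesssim1$. Hence
\[
\chi^2(p\|q)\le(e^{2\eps}-1)^2+q(E)+\sqrt{p(E)\,\E_p(p/q)^2}\lesssim\eps^2.
\]
This completes the proof. \qed

\section{Proof of the lower bounds in Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Part (a)}

Choose $M=\lceil e^k\rceil$ unit vectors in $\R^{20k}$ with pairwise distances in $[1,2]$. Independent normalized sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound. Let $\pd$ be uniform on them. The hypothesis on $T$ lets us take $hk$ smaller than any fixed constant. Suppose, for a contradiction, that $p_n$ and $q_n$ are $(\eps,T^{-3})$-close for every $n$, where $\eps=ck\log T/T$.

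\paragraph{Step 1: the posterior collapses while $\lambda^2\asymp k$.} Let $1-v_n$ be the largest weight of $\pi_n$, and put $v_*=10^{-5}$. Choose indices $n_1<n_2$ with $\lambda_{n_1}^2\in[k/5,k/4]$ and $\lambda_{n_2}^2\in[16k,17k]$.

Under $p_{n_1}$, the mean of $D$ is a mutual information, which is at most $\lambda_{n_1}^2/2\le k/8$. Fano's inequality gives $D\ge(1-v)k-\log2$. So $p_{n_1}(v\le1/2)\le0.3$. Under $p_{n_2}$, the mean of $v$ is the Bayes decoding error, which is at most $Me^{-\lambda_{n_2}^2/8}\le2e^{-k}$. By the assumed closeness, with probability at least $1/2$ the DDIM trajectory has $v_{n_1}>1/2$ and $v_{n_2}\le v_*$. Fix such a trajectory.

Since $\imath\le\log M$ and $D\ge0$, \eqref{eq:psi} gives
\[
B_n\le\max\psi-\E_{\pi_n}\psi\le\tau_n(\log M+\lambda_n^2)\le19hk\qquad(n\le n_2).
\]
By Pinsker's inequality, $|v_{n+1}-v_n|\le v_*/2$. So the first index $n_0>n_1$ with $v_{n_0}\le2v_*$ satisfies $v_{n_0}\ge3v_*/2$ and $n_0<n_2$.

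\paragraph{Step 2: the error has one sign after $n_0$.} Consider a step with $n_0\le n<n_2$ and $v=v_n\le2v_*$, and drop the subscript $n$. The heaviest atom has the largest value of $\imath$ and has $\|u\|\le2\lambda v$. Every other atom has $\|u\|\ge\lambda(1-2v)$. By \eqref{eq:psi}, the value of $\psi$ at the heaviest atom exceeds its value at any other atom by at least $\tau\lambda^2/4$. Hence
\[
v-v^+\ge v(1-v)\big(1-e^{-\tau\lambda^2/4}\big)\ge v\tau\lambda^2/16.
\]
In particular, $v_n$ keeps decreasing up to $n_2$. The KL divergence between Bernoulli laws with means $v\ge v^+$ is at least $(v-v^+)^2/(2v)$. By data processing,
\[
B\ge\frac{\tau\lambda^2}{32}(v-v^+)\ge\frac{v\tau^2\lambda^4}{512}.
\]
On the other hand, $\tr\Sigma\le4\lambda^2v$. So Lemma~\ref{lem:step}(b) gives $A\le v\tau^2\lambda^4(8v+2/\lambda^2)\le B/2$. Summing over the steps, and using $\tau_n\ge h/12$ and $\lambda_n^2\ge k/5$, we get
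\[
\sum_{n=n_0}^{n_2-1}(B_n-A_n)\ge\frac{hk}{3840}\,(v_{n_0}-v_{n_2})\ge\frac{v_*hk}{7680}.
\]

\paragraph{Step 3: the contradiction.} By the change of variables formula, the left side equals
\[
\log\frac{p_{n_2}}{q_{n_2}}(y_{n_2})-\log\frac{p_{n_0}}{q_{n_0}}(y_{n_0}).
\]
If $c$ is small enough, then with probability at least $1/2$ some $n$ has $|\log(p_n/q_n)(y_n)|>2\eps$. But \eqref{eq:ratio} and a union bound show that this probability is at most $4T^{-2}/\eps<1/2$. \qed

\subsection{Part (b)}

Take $E=\{|y_N|\le1\}$. Since $\lambda_N^2\ge T^2-1$, we have $p_N(E)\le e^{-(\lambda_N-1)^2/2}\le e^{-T^2/4}$. Each map $\Phi_n$ is odd and has derivative in $[1,1+\lambda_N^2]$. So $|y_N|\le1$ implies $|y_0|\le1$, and on $E$,
\[
q_N(y_N)\ge q_0(y_0)\,(1+\lambda_N^2)^{-N}\ge c\,T^{-c_0T}.
\]
Integrating over $E$ proves the claim. \qed

\end{document}
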